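# A short proof of sign preservation and $K$-step recovery for orthogonal greedy algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Soussen, Idier and Djermoune proved that, for a mutual coherence below $\frac{1}{2K-1}$ and small enough noise, Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) find the support of a non-negative $K$-sparse vector in $K$ steps, with positive coefficients at every step. We give a short, self-contained proof of this theorem under the same hypotheses. It applies one lemma twice. The lemma says that the correlation of a newly selected atom with the residual has the sign of that atom's coefficient in any sufficiently accurate sparse representation of the data. The true representation then gives support recovery, and a later iterate gives sign preservation. No earlier recovery theorem is used.

*Keywords:* Orthogonal Matching Pursuit; Orthogonal Least Squares; Sign Preservation; Mutual Coherence; Non-Negativity.

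## 1. Introduction

Orthogonal greedy algorithms build a sparse approximation one atom at a time, refitting all coefficients by least squares after each selection. The two standard examples are OMP [9] and OLS [3]. As in [8], we write Oxx for either of them. If the mutual coherence satisfies $\mu<\frac{1}{2K-1}$ and the noise is small, Oxx finds the support of any $K$-sparse vector in $K$ steps [12, 4, 2, 6].

For non-negative vectors, one can use the sign-constrained variants NNOMP [1], NNOLS and SNNOLS [14]. Nguyen *et al.* [8] analyzed all three through a sign preservation theorem. Under the usual recovery conditions, the coefficients computed by Oxx are always positive, so the constraints have no effect. Their proof is the only one we know of the full statement. It uses eight lemmas, four of which are imported, including support recovery itself.

Our contribution is a proof of the whole theorem from two short lemmas. The main observation is that a later iterate $\hat{\mathbf x}^{(k)}$ is itself a noisy sparse representation of the data, $\mathbf y=A\hat{\mathbf x}^{(k)}+\mathbf r_k$, whose noise is orthogonal to all the atoms selected up to then. It can therefore replace the ground truth in the recovery argument. Once that argument keeps track of one sign, it proves sign preservation with no further estimate.

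Section 2 defines the algorithms and reviews earlier analyses. Section 3 states the theorem and derives it from the main lemma. Section 4 compares the argument with that of [8]. The Appendix proves the two lemmas and the corollary on non-negative algorithms.

## 2. Notations and background

### 2.1. Notations

The data vector is $\mathbf y\in\mathbb R^m$. The dictionary $A\in\mathbb R^{m\times n}$ has columns (atoms) $\mathbf a_i$ with $\|\mathbf a_i\|=1$, where $\|\cdot\|$ is the Euclidean norm. Its mutual coherence is $\mu=\max_{i\ne j}|\mathbf a_i^t\mathbf a_j|$. We fix $1\le K\le n$, assume throughout that $\mu<\frac1{2K-1}$, and set

$$
\delta=\frac{1-(2K-1)\mu}{2}>0 .
$$

If $\mathbf v$ has at most $s+1$ nonzero entries, then $\|\mathbf v\|_1^2\le(s+1)\|\mathbf v\|^2$. Expanding the square gives the standard bound

$$
\|A\mathbf v\|^2\ \ge\ \|\mathbf v\|^2-\mu\big(\|\mathbf v\|_1^2-\|\mathbf v\|^2\big)\ \ge\ (1-s\mu)\|\mathbf v\|^2. \tag{1}
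$$

In particular, any $K$ atoms are linearly independent, so the least squares solutions below are unique.

### 2.2. OMP and OLS

After $s$ iterations, Oxx holds a set $S_s$ of $s$ indices, the minimizer $\hat{\mathbf x}^{(s)}$ of $\|\mathbf y-A\mathbf x\|$ among vectors supported in $S_s$, and the residual $\mathbf r_s=\mathbf y-A\hat{\mathbf x}^{(s)}$. Initially $S_0=\emptyset$ and $\mathbf r_0=\mathbf y$. The normal equations read

$$
\mathbf a_i^t\mathbf r_s=0\qquad\text{for } i\in S_s. \tag{2}
$$

Let $\tilde{\mathbf a}_i$ be the projection of $\mathbf a_i$ onto the orthogonal complement of the atoms indexed by $S_s$. Let $\tilde{\mathbf b}_i=\tilde{\mathbf a}_i/\|\tilde{\mathbf a}_i\|$, or $\tilde{\mathbf b}_i=\mathbf 0$ if $\tilde{\mathbf a}_i=\mathbf 0$. The next support is $S_{s+1}=S_s\cup\{\ell\}$, where

$$
\text{OMP: }\ \ell\in\arg\max_{i\notin S_s}|\mathbf a_i^t\mathbf r_s|,
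\qquad
\text{OLS: }\ \ell\in\arg\max_{i\notin S_s}|\tilde{\mathbf b}_i^t\mathbf r_s|. \tag{3}
$$

Ties may be broken arbitrarily.

### 2.3. Non-negative setting

The non-negative variants refit the coefficients by non-negative least squares (NNLS). NNOMP and SNNOLS use the OMP and OLS rules in (3), respectively, without absolute values. They stop early if the maximum is not positive. NNOLS selects an index $i\notin S_s$ minimizing the NNLS error on $S_s\cup\{i\}$, and stops early if no index lowers the current error.

### 2.4. Earlier exact recovery analyses

#### 2.4.1. Unconstrained algorithms

Donoho *et al.* [4] analyze OMP by writing each residual as a $K$-sparse combination of atoms plus noise, and comparing its correlations with its largest coefficient; see also [13, 7]. Our main lemma is a signed version of this classical argument. Herzet *et al.* [6] proved the corresponding noisy guarantee for OLS using bounds on inner products of projected atoms. We instead treat OLS as a weak OMP in the sense of Temlyakov [11], a viewpoint already present in Foucart's work [5].

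#### 2.4.2. Sign-constrained algorithms

Bruckstein *et al.* [1, Th. 3] stated the coherence guarantee for NNOMP without proof. Ramamurthy *et al.* [10, Lemma 3.8 and Th. 3.9] state a noiseless guarantee for a partially sign-constrained OMP, based on comparing signed and unsigned maximal correlations.

Nguyen *et al.* [8] start from known support recovery results. They show by one estimate that each new coefficient is positive, and by a different one that it stays positive. We keep their idea of comparing a later coefficient with the residual at the time its atom was selected.

## 3. Exact recovery and sign preservation

### 3.1. Main results

The following statements are Theorem 3.1 and Corollary 3.1 of [8].

**Theorem 3.1** (sign preservation). *Suppose that $\mu<\frac1{2K-1}$ and $\mathbf y=A\mathbf x^*+\mathbf n$, where $\mathbf x^*\ge\mathbf 0$ has a support $S^*$ of size $K$ and*

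$$
\|\mathbf n\|<\frac{1-(2K-1)\mu}{2}\,\min_{i\in S^*}x_i^*. \tag{4}
$$

*Then every run of Oxx satisfies $S_K=S^*$, and $\hat x_i^{(k)}>0$ for all $k\le K$ and $i\in S_k$.*

**Corollary 3.1.** *Under the same hypotheses, NNOMP has the same possible $K$-step runs as OMP, while SNNOLS and NNOLS have the same possible $K$-step runs as OLS. All three therefore find $S^*$ in $K$ steps.*

The corollary is proved in Appendix 5.3.

### 3.2. Proof of Theorem 3.1

The main lemma holds for an arbitrary data vector. Its proof is in Appendix 5.2.

**Lemma 3.1** (signed selection). *Let $\ell$ be the index selected by Oxx at iteration $s+1\le K$. Write $\mathbf y=A\mathbf z+\mathbf e$, where $\mathbf z$ is supported in a set $T\supseteq S_s$ of size at most $K$. If*

$$
|\mathbf a_i^t\mathbf e|<\delta\,\|\mathbf z-\hat{\mathbf x}^{(s)}\|_\infty\qquad\text{for all } i\in T\cup\{\ell\}, \tag{5}
$$

*then $z_\ell\,(\mathbf a_\ell^t\mathbf r_s)>0$.*

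*Proof of Theorem 3.1.* Let $\ell$ be the index selected at iteration $s+1\le K$.

*Support recovery.* Suppose that $S_s\subset S^*$, as is the case for $s=0$. Take

$$
(\mathbf z,\mathbf e,T)=(\mathbf x^*,\mathbf n,S^*).
$$

Some index of $S^*$ is still unselected, so $\|\mathbf x^*-\hat{\mathbf x}^{(s)}\|_\infty\ge\min_{i\in S^*}x_i^*$. Since $|\mathbf a_i^t\mathbf n|\le\|\mathbf n\|$, (4) implies (5). Lemma 3.1 gives $x_\ell^*\,(\mathbf a_\ell^t\mathbf r_s)>0$, that is,

$$
\ell\in S^*\qquad\text{and}\qquad \mathbf a_\ell^t\mathbf r_s>0. \tag{6}
$$

By induction, (6) holds for every $s<K$, and $S_K=S^*$.

*Sign preservation.* For $s<k\le K$, take

$$
(\mathbf z,\mathbf e,T)=(\hat{\mathbf x}^{(k)},\mathbf r_k,S_k).
$$

Here $\ell\in T$, so the left side of (5) vanishes by (2). The right side is positive, because $\mathbf a_\ell^t\mathbf r_s>0=\mathbf a_\ell^t\mathbf r_k$ forces $\hat{\mathbf x}^{(k)}\ne\hat{\mathbf x}^{(s)}$. Lemma 3.1 and (6) give $\hat x_\ell^{(k)}>0$. Every index of $S_k$ was selected at some iteration $s+1\le k$, so the proof is complete. $\square$

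## 4. Discussion and conclusion

### 4.1. Comparison with the original proof

In [8], three separate arguments establish support recovery, positivity of the new coefficient and positivity of the older coefficients (Lemmas 2.1, 3.3 and 3.4 there). Lemma 3.1 above replaces all three. It needs no pseudo-inverse identity, no bound on an inverse Gram matrix and no coherence estimate for a projected dictionary. Its second application is possible because (5) concerns only the atoms in $T\cup\{\ell\}$, so the size of $\mathbf r_k$ is irrelevant.

Nguyen *et al.* [8, §2.4.1] identify an obstacle to adapting the argument of [4]: the vector $\mathbf x^*-\hat{\mathbf x}^{(s)}$ can have negative entries. This does not affect our proof, which uses the sign of that vector only at the new index $\ell$, where the entry is $x_\ell^*$.

### 4.2. Scope of the argument

The proof uses the noise only through its inner products with atoms, so $\|\mathbf n\|$ can be replaced by $\|A^t\mathbf n\|_\infty$ in (4). It uses the selection rule only through inequality (7) below. Theorem 3.1 therefore holds for every orthogonal greedy algorithm whose selections $\ell\notin S_s$ satisfy (7), including any alternation of OMP and OLS steps.

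## 5. Appendix

Throughout, $\ell$ is an index selected by Oxx at iteration $s+1\le K$, and $\mathbf c=A^t\mathbf r_s$. Note that $(s+1)\mu\le K\mu<1$.

### 5.1. A useful lemma

**Lemma 5.1** (weak selection). *Both OMP and OLS satisfy*

$$
|c_\ell|\ge(1-s\mu)\|\mathbf c\|_\infty. \tag{7}
$$

*Proof.* By (2), $\mathbf c$ vanishes on $S_s$, so OMP has $|c_\ell|=\|\mathbf c\|_\infty$.

For OLS, (2) gives $c_i=\|\tilde{\mathbf a}_i\|\,\tilde{\mathbf b}_i^t\mathbf r_s$, where $\|\tilde{\mathbf a}_i\|\le1$. By (3), for all $i\notin S_s$,

$$
|c_\ell|\ \ge\ \|\tilde{\mathbf a}_\ell\|\,|\tilde{\mathbf b}_i^t\mathbf r_s|\ \ge\ \|\tilde{\mathbf a}_\ell\|\,|c_i|.
$$

Finally, $\tilde{\mathbf a}_\ell=A\mathbf v$ for some $\mathbf v$ supported in $S_s\cup\{\ell\}$ with $v_\ell=1$. Hence (1) gives $\|\tilde{\mathbf a}_\ell\|\ge\|\tilde{\mathbf a}_\ell\|^2\ge1-s\mu$. $\square$

### 5.2. Proof of Lemma 3.1

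Let $\mathbf u=\mathbf z-\hat{\mathbf x}^{(s)}$. This vector is supported in $T$, and is nonzero by (5). Rescaling $\mathbf y$, $\mathbf z$ and $\mathbf e$ by a common positive factor, we may assume that $\|\mathbf u\|_\infty=1$. Since $\mathbf r_s=A\mathbf u+\mathbf e$, (5) gives

$$
|c_i-u_i|<\mu\sum_{j\ne i}|u_j|+\delta\qquad\text{for } i\in T\cup\{\ell\}. \tag{8}
$$

For $i\in S_s$ we have $c_i=0$, so $|u_i|<(K-1)\mu+\delta\le\frac12$. Hence $\|\mathbf u\|_1\le K-\frac s2$, and (8) yields

$$
|c_i-u_i|<\theta-\mu|u_i|,\qquad\text{where }\ \theta=\mu\Big(K-\frac s2\Big)+\delta=\frac{1+\mu-s\mu}{2}. \tag{9}
$$

At an index $i\in T$ with $|u_i|=1$, (9) gives $|c_i|>1+\mu-\theta=\theta+s\mu$. Also, $\theta+s\mu=\frac{1+(s+1)\mu}{2}\le1$. Lemma 5.1, followed by (9) at $i=\ell$, now gives

$$
|c_\ell|\ \ge\ (1-s\mu)(\theta+s\mu)\ =\ \theta+s\mu\,(1-\theta-s\mu)\ \ge\ \theta\ >\ |c_\ell-u_\ell|.
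$$

Thus $u_\ell c_\ell>0$. Since $\ell\notin S_s$, we have $u_\ell=z_\ell$. $\square$

### 5.3. Proof of Corollary 3.1

We follow the deduction in [8, §6.3], allowing for ties. Suppose that Oxx and its non-negative counterpart agree during the first $s<K$ iterations, and let $L$ be the set of maximizers in (3).

Each $\ell\in L$ continues some run of Oxx. So $c_\ell>0$ by (6), and the least squares solution on $S_s\cup\{\ell\}$ is positive by Theorem 3.1. That solution is therefore also the NNLS solution. It remains to check that the non-negative algorithm does not stop and that its possible selections are exactly $L$.

For NNOMP and SNNOLS, the scores $c_i$ and $\tilde{\mathbf b}_i^t\mathbf r_s$ have the same sign. Hence all scores of largest modulus are positive, and the signed maximum is positive and attained exactly on $L$.

For NNOLS, let $f(i)$ and $f_+(i)$ be the unconstrained and non-negative minimum squared errors on $S_s\cup\{i\}$. Since $f(i)=\|\mathbf r_s\|^2-(\tilde{\mathbf b}_i^t\mathbf r_s)^2$, the minimum of $f$ is below $\|\mathbf r_s\|^2$ and is attained exactly on $L$. The same is true of $f_+$, because $f_+\ge f$ with equality on $L$.

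Induction on $s$ concludes the proof. $\square$
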